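# When Can Partially Observed Continuous Actions Be Discretized in Zero-Sum Extensive-Form Games?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Games with continuous actions are usually solved by keeping finitely many of the actions. We determine when this is sound if actions are observed indirectly. We study two-player zero-sum games on a finite tree in which a player sees an opposing action $x$ as $g(x)$, where $g$ is a possibly hidden member of a finite set $S$ of homeomorphisms. When point stabilizers are amenable, all such games can be discretized if and only if the group generated by $S$ acts amenably. In that case every equilibrium of a suitable finite game lifts to the full game through a randomized mapping. Otherwise discretization can fail almost completely: in one game with a single scalar action, every finitely supported strategy loses nearly the whole payoff range. Affine observations of scalar actions always admit a discretization, but rational slopes can require $2^{\Theta(1/\epsilon)}$ points. For semialgebraic observations of a vector action, which may be discontinuous, it is undecidable whether arbitrarily good discretizations exist.

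**Keywords:** Extensive-form games; discretization; action translation; amenability; undecidability

## 1. INTRODUCTION

Continuous quantities such as bets, bids, and transmit powers are normally handled in three steps. One keeps finitely many actions, solves the resulting finite game, and maps the solution back. Kroer and Sandholm [12] gave the first general quality bound for this procedure in extensive-form games, and current work still cites it as the guarantee for discretization [14].

Their argument needs rounding to respect information sets. This holds when an action is either hidden or seen exactly. The jamming and security domains that motivate their paper suggest a third case. A player may see a measurement that mixes the action with something she does not know, such as a power multiplied by an unknown gain. The choice of grid then affects what she learns, however little it affects the payoffs.

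We ask when discretization is sound in this case. Our games have two players and are zero-sum, with payoffs in $[0,1]$. In the main model, each measurement applies a homeomorphism from a finite set $S$ to one opposing action, and the observer knows which move is being measured. We prove the following.

- **Discretization can fail.** For every $m\ge4$ there is a game with one scalar action in which every countably supported strategy loses at least $1-3/m$. Payoffs do not depend on the action (Theorem 1).
- **There is an exact criterion.** All games with measurements in $S$ can be discretized if and only if a randomized rounding can be made to nearly commute with $S$. If point stabilizers are amenable, this is equivalent to amenability of the action. Under the criterion, the games have values and every equilibrium of a suitable finite game lifts (Theorems 2 and 4).
- **The cost can be exponential.** Affine measurements on the line always satisfy the criterion. For piecewise Lipschitz games with rational slopes, $2^{O(1/\epsilon)}$ points suffice, and a fixed game needs $2^{\Omega(1/\epsilon)}$ (Theorem 5).
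- **There is no general algorithm.** With semialgebraic measurements of a vector action, discretizability is undecidable and the number of points needed has no computable bound (Theorem 7).

Section 6 classifies orientation-preserving fractional linear measurements. It also shows that Gaussian noise of scale $\beta$ can force order $1/\beta$ points at constant accuracy. Both results rely on cited theorems about $\mathrm{SL}_2(\mathbb R)$.

Two lines of work are closest. The first is abstraction with bounds [12, 13], which converts local errors of a given abstraction into equilibrium error. It covers general-sum games, which we do not, but it does not say whether an abstraction with small error exists. Randomized mappings are known to help in poker [10], and their theory is left open in [12].

The second is the theory of infinite games. Myerson and Reny, in the work leading to [18], observed that finite approximations can create spurious signaling, for example when an action is seen raised to a hidden power. That example involves a cyclic group. Our question is when no finite set of actions, however chosen, avoids such effects. Amenability and related notions have been used for the existence of equilibria in Bayesian games [11, 20] and with finitely additive strategies [7]. A gap between countable and real domains also appears in secret sharing [9]. We know of no earlier characterization of when players' actions can be discretized.

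Several of our tools are classical. Theorem 1 is a relative of von Neumann's paradox on an interval [19], and it uses a 2-adic absolute value in the manner of Tits [22] and Monsky [17]. Lemma 3 uses Hunt–Stein averaging [2]. Lemma 6 adapts the standard argument behind Margulis's expanders [6].

## 2. EXTENSIVE-FORM GAMES

We write $\|\mu-\mu'\|$ for total variation distance and $g\mu$ for the image of a distribution $\mu$ under a map $g$. Player 1 maximizes a payoff in $[0,1]$, and Player 2 minimizes it. Strategies are Borel and may use private randomness.

### 2.1 Continuous actions and readings

Let $\Omega$ be a locally compact separable metric space. Let $S$ be a finite set of homeomorphisms of $\Omega$ that contains the identity and is closed under inverses. Let $\Gamma$ be the group generated by $S$, and let $S^j$ be the set of products of $j$ members of $S$.

**Definition 1.** An *$S$-game* is a finite game tree with perfect recall, extended as follows.

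1. There are continuous moves $1,\dots,n$. Move $\ell$ belongs to one player and occurs at most once on each path. A node where it occurs has one child, and there the player picks $x_\ell$ from a compact set $X_\ell\subseteq\Omega$. All nodes of an information set carry the same move, if any.
2. Each information set $I$ has a list $\ell_1,\dots,\ell_r$ of the opponent's continuous moves, all of which precede every node of $I$. Each node $v\in I$ has maps $g_{v,1},\dots,g_{v,r}\in S$. The player at $v$ is told $I$ and the *readings* $g_{v,j}(x_{\ell_j})$. Players remember everything they have seen and done.
3. Payoffs and nature's probabilities are Borel functions of the earlier continuous actions. A finite Borel partition has *variation* $\eta$ if replacing the actions by others from the same cells changes every payoff, and every distribution of nature, by at most $\eta$. We require partitions of arbitrarily small variation to exist.

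The maps may differ between nodes of one information set, so the observer need not know which map was applied. Condition 3 holds when payoffs and probabilities are continuous. The case $S=\{\mathrm{id}\}$ gives actions that are hidden or seen exactly.

For a finite set $Y$ that meets every $X_\ell$, let $G_Y$ be the finite game obtained from $G$ by restricting move $\ell$ to $Y\cap X_\ell$.

### 2.2 Equilibrium notions

The *guarantee* of a strategy is its owner's worst-case expected payoff. In an $\epsilon$-Nash equilibrium, each strategy's guarantee is within $2\epsilon$ of that of any other strategy of the same player.

**Definition 2.** A game is *discretizable* if for every $\epsilon>0$ it has an $\epsilon$-Nash equilibrium whose strategies take all their continuous actions from one finite set.

The definition does not restrict how the set is chosen or how players respond to readings. Our negative results therefore apply to every method of discretization.

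They use the *guessing game* of Borel maps $f_1,\dots,f_m$ on a set $X$. Player 1 picks $x\in X$, and nature secretly draws $i$ uniformly. Player 2 sees $f_i(x)$ and wins if he guesses $i$.

If an observation has law $\mu_i$ under a uniform index $i$, the best guess succeeds with probability $p=\frac1m\int\max_i d\mu_i$. Hence, for all $i,j$ and every distribution $Q$,

$$\frac{1+\|\mu_i-\mu_j\|}{m}\;\le\;p\;\le\;\frac{1+\sum_l\|\mu_l-Q\|}{m}.\tag{1}$$

### 2.3 Discretization mapping

**Definition 3.** Let $\mathcal P$ be a finite Borel partition of a compact set $Z\subseteq\Omega$. A *$(\mathcal P,\delta)$-rounding* consists of a finite set $Y\subseteq Z$ and a Borel map $K$ from $Z$ to distributions on $Y$, such that:

- (R1) $K(z)$ is supported in the cell of $z$.
- (R2) $\|K(gz)-gK(z)\|\le\delta$ whenever $g\in S$ and $z,gz\in Z$.

Condition (R2) says that rounding a reading is almost the same as reading a rounded action.

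Randomization is essential here. For $\delta<1$, a deterministic $K$ would satisfy $K(gz)=gK(z)$ exactly. If $Z=[0,1]$ and $S$ contains the translations by $\alpha$ and $\alpha-1$ for an irrational $\alpha\in(0,1)$, this forces $K$ to take infinitely many values.

**Definition 4.** The action of $\Gamma$ is *amenable* if the following holds for every compact $Z$ and every $\delta>0$. There are a finite set $F\subseteq\Gamma$ and a Borel map $z\mapsto\nu_z$ from $Z$ to distributions on $F$ such that

$$\|\nu_{gz}-g\nu_z\|\le\delta\qquad\text{whenever } g\in S \text{ and } z,gz\in Z.\tag{2}$$

Here $g$ acts by left multiplication. This is the usual Reiter condition for an action, stated with Borel maps. A countable group is itself amenable when each of its finite subsets nearly preserves some finitely supported distribution, to any desired accuracy. Every action of such a group is amenable, and all virtually solvable groups are of this kind [5].

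### 2.4 Strategy mapping

Fix an $S$-game $G$ and put $Z=\bigcup_{g\in S}\bigcup_\ell gX_\ell$. Call a partition of $Z$ *admissible* if each $X_\ell$, and each set $\{z\in Z:hz=z\}$ with $h\in S^4$, is a union of cells. Every finite Borel partition has an admissible refinement.

Let $(Y,K)$ be a rounding for an admissible partition, and let $\sigma$ be a strategy in $G_Y$. Extend $\sigma$ by default actions to sequences of observations that cannot occur in $G_Y$. The *lift* $\sigma^K$ runs $\sigma$ on translated readings:

- The first reading $s$ of a move is replaced by a sample $s'\sim K(s)$.
- A later reading $t$ of the same move is replaced by $hs'$, where $h$ is the first member of $S^2$, in a fixed order, with $hs=t$.

Such an $h$ exists because $s$ and $t$ are images of one point under members of $S$. The lift does not need to know which maps were applied.

## 3. OVERVIEW OF OUR APPROACH

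A continuous action can conceal information, because different pairs of an action and a hidden state can give the same reading. A finite set of actions conceals equally well only if it contains enough such coincidences. The following game shows that this can be impossible.

**Theorem 1.** *Let $m\ge4$ and $2^N\ge4m^2$. Player 1 picks $x\in[1,2]$. Nature draws $t$ uniformly from $\{1,\dots,m\}/2^N$. Player 2 sees*

$$s=t+\frac1{x+t}$$

*and guesses $t$. If $x$ is uniform, he succeeds with probability at most $2/m$. If $x$ has finite or countable support, he can succeed with probability at least $1-1/m$.*

*Proof.* Let $Q$ have density $1/s^2$ on $[1/2,1]$. For uniform $x$ and fixed $t$, the reading has density $1/(s-t)^2\ge1/s^2$ on an interval containing $[1/2+t,1]$. Its distance from $Q$ is therefore at most $Q([1/2,1/2+t])\le4t\le1/m$. The first claim follows from (1).

For the second claim, extend the 2-adic absolute value $|\cdot|_2$ from $\mathbb Q$ to the field generated by the support of $x$. Such an extension exists for every field extension, and it satisfies $|a+b|_2\le\max(|a|_2,|b|_2)$. Distinct values of $t$ satisfy $|t-t'|_2\ge2^N/m>1$. So for each $s$ at most one value has $|s-t|_2\le1$, and Player 2 guesses that value. Only countably many readings occur, so this rule can be taken to be Borel.

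For the true $t$ we have $|s-t|_2=1/|x+t|_2$. The guess is thus correct unless $|x+t|_2<1$. For each $x$ this happens for at most one $t$, since two such values would have $|t-t'|_2<1$. ∎

Against rational actions the attack is simple: choose the $t$ for which $s-t$ has an odd denominator.

The same failure occurs with linear readings in the plane. Let the action be $(x_1,x_2)\in[1,2]^2$ and the reading be $(tx_1+(t^2+1)x_2,\;x_1+tx_2)$. For large $N$ these maps nearly preserve the uniform distribution. The ratio of the two coordinates is the reading of Theorem 1 with $x=x_1/x_2$, so the same attack applies.

Section 4 identifies the obstruction. Amenability yields roundings, and roundings yield lifted equilibria. For the converse we build a game in which any good finite strategy is nearly a rounding.

## 4. DISCRETIZATION QUALITY BOUNDS

**Theorem 2.** *Let $G$ be an $S$-game with $n$ continuous moves and at most $d$ nature moves on each path. Let $\mathcal P$ be admissible with variation $\eta$, and let $(Y,K)$ be a $(\mathcal P,\delta)$-rounding. Put*

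$$\epsilon_0=n\delta+(d+1)\eta.$$

*The guarantee of $\sigma^K$ in $G$ is at least that of $\sigma$ in $G_Y$, minus $\epsilon_0$. Hence every Nash equilibrium of $G_Y$ lifts to a $2\epsilon_0$-Nash equilibrium of $G$.*

*Proof.* Fix an opposing strategy $\tau$ in $G$. We compare three random plays.

- **Play A** is $\sigma^K$ against $\tau$ in $G$.
- **Play B** is the same, with one change. When $\tau$ picks $x_\ell$, we draw $y_\ell\sim K(x_\ell)$, and $\sigma$ receives the true readings of $y_\ell$ in place of translated readings of $x_\ell$. Nature and the payoffs still use $x_\ell$.
- **Play C** is Play B with nature and the payoffs also using $y_\ell$.

By (R1) and admissibility, $y_\ell\in Y\cap X_\ell$. Play C is therefore a play of $G_Y$, in which the opponent runs $\tau$, remembers $x_\ell$, and plays $y_\ell$. This is a legal randomized strategy, because $\tau$ needs only its own past choices, the information sets, and the unchanged readings of $\sigma$'s actions. So Play C gives $\sigma$ at least its guarantee in $G_Y$.

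The points $x_\ell$ and $y_\ell$ share a cell. Coupling nature's moves shows that the expected payoffs of Plays B and C differ by at most $(d+1)\eta$.

It remains to couple A and B. In B, the sample $y_\ell$ has no effect before the first reading of move $\ell$, so we may draw it at that moment. Suppose the plays agree until then and the map applied is $g$. Then $\sigma$ receives a sample $s'\sim K(gx_\ell)$ in A, and a sample $gy_\ell\sim gK(x_\ell)$ in B. By (R2) we can make $s'=gy_\ell$ with probability at least $1-\delta$.

On this event, all later readings of move $\ell$ agree too. A reading $\tilde gx_\ell$ is translated to $hs'$, where $hgx_\ell=\tilde gx_\ell$. The map $\tilde g^{-1}hg\in S^4$ fixes $x_\ell$, so by admissibility it fixes $y_\ell$. Thus $hs'=hgy_\ell=\tilde gy_\ell$.

Plays A and B therefore coincide with probability at least $1-n\delta$, which proves the first claim. The lifts of an equilibrium guarantee the value of $G_Y$ to within $\epsilon_0$ from both sides, which proves the second. ∎

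**Lemma 3.** *Suppose that (2) holds for distributions $\nu_z$ on a finite set $F$ of homeomorphisms of $\Omega$, not necessarily in $\Gamma$. Then every finite Borel partition $\mathcal P$ of $Z$ has a $(\mathcal P,\delta)$-rounding. If $\Omega=\mathbb R$ and $\mathcal P$ consists of $p$ intervals, with points allowed, then $|Y|\le|F|(4p|F|+1)$.*

*Proof.* Add the cell $\Omega\setminus Z$ to $\mathcal P$. Let $\mathcal Q$ be the common refinement of the partitions $\gamma^{-1}\mathcal P$ for $\gamma\in F$. Let $r$ send each point to a fixed representative of its $\mathcal Q$-cell. For any homeomorphism $\gamma$, put

$$\Phi(\gamma,z)=\gamma\,r(\gamma^{-1}z),$$

and let $K(z)$ be the law of $\Phi(\gamma,z)$ for $\gamma\sim\nu_z$.

For $\gamma\in F$, the points $\gamma^{-1}z$ and $r(\gamma^{-1}z)$ share a cell of $\gamma^{-1}\mathcal P$. This gives (R1).

Since $\Phi(g\gamma,gz)=g\Phi(\gamma,z)$, the distributions $K(gz)$ and $gK(z)$ are the images of $\nu_{gz}$ and $g\nu_z$ under the same map $\Phi(\cdot,gz)$. So (2) gives (R2).

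At most $|F||\mathcal Q|$ points are used. On the line, the cells of $\mathcal Q$ are determined by at most $2p|F|$ endpoints, so $|\mathcal Q|\le4p|F|+1$. ∎

**Theorem 4.** *Consider the following statements.*

- *(a) The action of $\Gamma$ is amenable.*
- *(b) A $(\mathcal P,\delta)$-rounding exists for every compact $Z$, every finite Borel partition $\mathcal P$ of $Z$, and every $\delta>0$.*
- *(c) Every $S$-game is discretizable.*

*Then (a) implies (b), statements (b) and (c) are equivalent, and they imply that every $S$-game has a value.*

*If the stabilizer in $\Gamma$ of every point is amenable, all three are equivalent. In that case, if (a) fails, there is a non-discretizable $S$-game whose payoffs and nature probabilities do not depend on the continuous actions.*

*Proof.* Lemma 3 gives (a)⇒(b). Theorem 2, with $\eta$ and $\delta$ tending to zero, gives (b)⇒(c) and the existence of the value.

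For the converses, fix a compact $Z$ and let $m=|S|$. The *echo game* has four steps.

1. Player 2 picks $x\in Z$.
2. Nature draws $g\in S$ uniformly and hides it from both players.
3. Player 1 reads $gx$ and picks $y\in SZ$.
4. Player 2 reads $g^{-1}y$ and wins if he guesses $g$.

If Player 1 echoes her reading by playing $y=gx$, Player 2 reads his own action and succeeds with probability $1/m$.

A strategy of Player 1 that uses a finite set $Y$ is a Borel map $K$ from readings to distributions on $Y$. Given $x$ and $g$, Player 2's reading has law $g^{-1}K(gx)$. By (1), for any $x\in Z$ and $g\in S$, he can succeed with probability at least

$$\frac{1+\|K(gx)-gK(x)\|}{m}.\tag{3}$$

*(c)⇒(b).* Extend $\mathcal P$ by the cell $SZ\setminus Z$. Modify the echo game so that Player 1 loses $1/2$ for a correct guess, and another $1/2$ if $y$ is outside the cell of $gx$. This is an $S$-game, and echoing loses $1/(2m)$.

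By (c), for every $\epsilon>0$ some finite strategy $K$ keeps the sum of the probabilities of these two events at most $1/m+\epsilon$. Let $e(x)$ be the mass of $K(x)$ outside the cell of $x$. When Player 2 picks $x$, the second event has probability at least $e(x)/m$, because $g$ may be the identity. Together with (3), this gives

$$\|K(gx)-gK(x)\|+e(x)\le m\epsilon\qquad(x\in Z,\ g\in S).$$

Move the mass $e(x)$ to a fixed point of the cell of $x$. The result is a $(\mathcal P,3m\epsilon)$-rounding.

*(c)⇒(a), for amenable stabilizers.* We use only that the unmodified echo games are discretizable, which also proves the last claim of the theorem. By (3), there are a finite set $Y$ and a map $K$ satisfying (R2) with error $\delta/2$.

In each $\Gamma$-orbit that meets $Y$, choose a base point $o$. For each $y\in Y$ in that orbit, choose $\gamma_y\in\Gamma$ with $\gamma_yo=y$. Whenever $g\in S$ and $y,gy\in Y$, the element $\gamma_{gy}^{-1}g\gamma_y$ fixes $o$.

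There are finitely many such elements. Since the stabilizer of $o$ is amenable, it carries a finitely supported distribution $\lambda_o$ that each of them moves by at most $\delta/2$. Put $\lambda^y=\gamma_y\lambda_o$. Then $\|g\lambda^y-\lambda^{gy}\|\le\delta/2$ whenever $y,gy\in Y$.

Define $\nu_z=\sum_yK(z)(y)\,\lambda^y$. Samples $y\sim K(z)$ and $y'\sim K(gz)$ can be coupled so that $y'=gy$ with probability at least $1-\delta/2$. Hence $\|g\nu_z-\nu_{gz}\|\le\delta$, which is (2). ∎

The stabilizer hypothesis holds for free actions, affine maps of the line, fractional linear maps, and rotations of the 2-sphere.

## 5. DISCRETIZATION ALGORITHMS

### 5.1 Affine readings

For unknown gains and offsets, the construction above can be made explicit. Call a game on the line *piecewise Lipschitz* if its action sets are intervals and, for some finite partition into intervals, its payoffs and nature probabilities are Lipschitz on each product of cells.

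**Theorem 5.** *Let $S$ consist of affine maps of $\mathbb R$. Then every $S$-game is discretizable. For a fixed piecewise Lipschitz $S$-game, the number of points sufficient for an $\epsilon$-Nash equilibrium is*

- *$\mathrm{poly}(1/\epsilon)$ if all slopes are $\pm1$,*
- *$2^{O(1/\epsilon)}$ if all slopes are rational, and*
- *$2^{\mathrm{poly}(1/\epsilon)}$ in general.*

*There is a piecewise Lipschitz game with rational slopes that needs $2^{\Omega(1/\epsilon)}$ points.*

*Proof.* Write the members of $S$ as $g_j(x)=\lambda_jx+t_j$ for $1\le j\le m$. Let $N=\lceil2/\delta\rceil$. Draw $a$ uniformly from $\{0,\dots,N-1\}^m$, and put $\Lambda_a=\prod_j\lambda_j^{a_j}$. Suppose $b$ is an independent random number such that each shift by $\Lambda_at_j$ moves its law by at most $1/N$.

Consider the random map $w(x)=\Lambda_ax+b$. We have

$$w(g_j(x))=\Lambda_{a+e_j}\,x+(b+\Lambda_at_j),$$

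so the laws of $wg_j$ and $w$ differ by at most $2/N$. Since $S$ is closed under inverses, the law of $w^{-1}$ satisfies (2) as a constant $\nu_z$.

In general, take $b=\sum_{a,j}c_{a,j}\Lambda_at_j$, with independent $c_{a,j}$ uniform on $\{0,\dots,N-1\}$. Then $|F|\le N^{m+mN^m}$.

If $\lambda_j=p_j/q$ with integers $p_j$ and $q\ge1$, put $L=\max(q,|p_1|,\dots,|p_m|)^{mN}$. Each $q^{mN}\Lambda_a$ is an integer of absolute value at most $L$. So we can take $b=q^{-mN}\sum_jc_jt_j$, with independent $c_j$ uniform on $\{0,\dots,NL-1\}$. Then $|F|\le N^m(NL)^m$. This is $2^{O(N)}$, and it is $N^{2m}$ when the slopes are $\pm1$.

Lemma 3 and Theorem 2 now give discretizability. A non-identity affine map has at most one fixed point. A piecewise Lipschitz game therefore has an admissible partition into $O(1/\epsilon)$ intervals with variation $O(\epsilon)$. Taking $\delta$ of order $\epsilon$ gives the three upper bounds.

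For the lower bound, fix an irrational $\alpha\in(0,1)$. Take the guessing game on $[0,1]$ with the maps

$$x,\qquad R(x)=x+\alpha\bmod1,\qquad D(x)=2x\bmod1.$$

It is a piecewise Lipschitz $S$-game, in which nature secretly selects the affine piece that applies to $x$. The uniform strategy holds Player 2 to $1/3$.

Let $\mu$ be supported on a set $E$ of at most $k$ points, viewed on the circle. Put $\delta=\max(\|R\mu-\mu\|,\|D\mu-\mu\|)$ and $e(j)=\|R^j\mu-\mu\|$. Then $e(j+1)\le e(j)+\delta$. Since $R^{2j}D=DR^j$, we also have

$$e(2j)\le\|R^{2j}\mu-R^{2j}D\mu\|+\|DR^j\mu-D\mu\|+\|D\mu-\mu\|\le e(j)+2\delta.$$

Following the binary digits of $j$ gives $e(j)\le(1+3\log_2j)\delta$.

The points $j\alpha$ with $j\ge1$ are distinct and nonzero on the circle, while $E-E$ has at most $k(k-1)$ nonzero points. So $R^jE$ misses $E$ for some $j\le k^2$, and then $e(j)=1$. Thus $\delta\ge1/(1+6\log_2k)$.

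By (1), the strategy $\mu$ loses at least $\delta/3$. An $\epsilon$-Nash equilibrium needs $\delta/3\le2\epsilon$, so $k\ge2^{\Omega(1/\epsilon)}$. ∎

### 5.2 No algorithm for general readings

One might hope to examine a given game and construct a discretization whenever one exists, within a known size bound. We show that this is impossible for semialgebraic readings, even with one continuous move. The reason is that a finite strategy can certify that a number is rational.

On the torus $(\mathbb R/\mathbb Z)^2$, define

$$A(u,v)=(u+2v,v),\qquad B(u,v)=(u,v+2u),\qquad R_\alpha(u,v)=(u+\alpha,v).$$

**Lemma 6.** *If $\alpha$ is rational, some finitely supported distribution is invariant under all three maps. If $\alpha$ is irrational, every countably supported distribution is moved by at least $1/9$ by one of them.*

*Proof.* If $\alpha=p/q$, take the uniform distribution on $(q^{-1}\mathbb Z/\mathbb Z)^2$.

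Now let $\alpha$ be irrational, and suppose each map moves $\mu$ by at most $\delta$. Let $\theta$ be the mass of the points that have an irrational coordinate. The map $R_\alpha$ sends all other points into this set, so $1-\theta\le\theta+\delta$.

The coordinates of the support span a countable $\mathbb Q$-subspace of $\mathbb R/\mathbb Q$. Embed this subspace $\mathbb Q$-linearly in $\mathbb R$. The image of $\mu$ is a distribution on $\mathbb R^2$ with mass $\theta$ away from the origin, and the linear maps $A$ and $B$ move it by at most $\delta$.

The sets

$$U=\{v\ne0,\ -1\le u/v<1\},\qquad V=\{u\ne0,\ -1<v/u\le1\}$$

cover $\mathbb R^2\setminus\{0\}$, so one of them has mass at least $\theta/2$. The sets $A^{-1}U,U,AU$ are disjoint and avoid the origin. The same holds for $B^{-1}V,V,BV$. In either case $3\theta/2-2\delta\le\theta$, so $\theta\le4\delta$. Therefore $1\le2\theta+\delta\le9\delta$. ∎

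**Theorem 7.** *From a polynomial $P\in\mathbb Z[w_1,\dots,w_n]$ one can compute four maps of a cube, semialgebraic over $\mathbb Q$, whose guessing game has these properties.*

1. *Player 1 can hold Player 2 to the optimal success probability $1/4$.*
2. *If $P$ has a zero in positive integers, she can do so with finite support.*
3. *Otherwise every countably supported strategy allows success probability at least $1/4+1/36$.*

*Consequently, discretizability of such games is undecidable. Among the discretizable ones, no computable function of the description bounds the number of points needed to lose less than $1/36$.*

*Proof.* A *parameter* is a point $(h,y_1,\dots,y_n)\in[0,1]\times[1,2]^n$. For $h>0$ put $z_i=(y_i-1)/h$. Call the parameter *valid* if $0<h\le1/2$, every $y_i\ge1+h$, and $|P|<1$ throughout the box $\prod_i[z_i/y_i,z_i]$. Validity is semialgebraic by quantifier elimination [21].

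A valid parameter has the $2n+2$ *angles*

$$h,\qquad \frac{\log2}{\log(1/h)},\qquad y_i,\qquad\frac{\log(1+h)}{\log y_i}\qquad(1\le i\le n).$$

For an invalid parameter, all $2n+2$ angles are $\sqrt2$.

We claim that some parameter has only rational angles if and only if $P$ has a zero in positive integers.

Given a zero $w$, take $h=2^{-j}$ and $y_i=(1+h)^{w_i}$. As $j$ grows, $y_i$ tends to $1$ and the box shrinks to $w$. So the parameter is eventually valid, and its angles are rational.

Conversely, suppose that all angles are rational. Then the parameter is valid. The number $h$ is both rational and a rational power of $2$, so $h=2^{-j}$ for an integer $j\ge1$. Each $y_i$ is rational and equals $(1+h)^{a/b}$ for some fraction $a/b\ge1$ in lowest terms. By unique factorization, $2^j$ and $2^j+1$ are both $b$-th powers, which forces $b=1$.

Thus $y_i=(1+h)^{w_i}$ for positive integers $w_i$. Since $w_i\le z_i\le w_iy_i$, the point $w$ lies in the box. The integer $P(w)$ has absolute value less than $1$, so it is zero. This proves the claim.

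An action consists of a parameter and one point in each of $2n+2$ tori, one torus per angle. All four maps keep the parameter. They apply, respectively, the identity, $A$, $B$, and $R_\alpha$ to all the tori, where $\alpha$ is the angle of the torus.

These maps are semialgebraic in suitable coordinates. For the angles $h$, $y_i$, and $\sqrt2$, use ordinary coordinates in $[0,1)$. Every other angle has the form $\log a/\log c$ with $1<a\le c$. There we encode a coordinate $u\in[0,1)$ by $(c^u-1)/(c-1)$. In terms of $c^u\in[1,c)$, addition becomes multiplication and $R_\alpha$ becomes multiplication by $a$. Each map then needs at most two divisions by $c$ to return to $[1,c)$. A code equal to $1$ is first replaced by $0$, so the action set is a closed cube.

Any fixed parameter, with the uniform distribution on the tori, gives property 1. A parameter with rational angles, with the product of the finite distributions from Lemma 6, gives property 2.

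For property 3, Player 2 reads the parameter and looks at a torus with an irrational angle. Conditional on the parameter, Lemma 6 and (1) give him success probability at least $(1+1/9)/4$.

The game is therefore discretizable exactly when $P$ has a zero in positive integers, which is undecidable [15]. For a given $k$, the existence of a $k$-point strategy that loses less than $1/36$ is a first-order sentence over the reals, and so is decidable [21]. A computable bound on $k$ would therefore decide whether $P$ has such a zero. ∎

## 6. APPLICATIONS

### 6.1 Ratio measurements

A signal-to-interference ratio is a fractional linear function $(ax+b)/(cx+d)$ of one player's power $x$, with coefficients set by the channel state. For such maps Theorem 4 gives a complete classification.

**Corollary 8.** *Let $S\subset\mathrm{PSL}_2(\mathbb R)$ act on $\mathbb R\cup\{\infty\}$. Every $S$-game is discretizable if and only if $\Gamma$ is not dense in $\mathrm{PSL}_2(\mathbb R)$.*

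*Proof.* Point stabilizers are solvable, so by Theorem 4 it suffices to decide whether the action is amenable.

If $\Gamma$ is neither dense nor discrete, it normalizes the Lie algebra of its closure, which is a proper nonzero subalgebra. Then $\Gamma$ is virtually solvable, and hence amenable.

A discrete subgroup of a Lie group acts amenably on any compact quotient by a closed amenable subgroup [5, Section 5.4]. This includes the projective line.

A countable dense subgroup of $\mathrm{PSL}_2(\mathbb R)$ does not act amenably on the projective line, even when null sets are ignored. This is due to Carrière and Ghys [8]; see also the proof of Theorem 1 in [16]. ∎

### 6.2 Noisy measurements

The attack in Theorem 1 uses exact readings. Noise restores discretizability in the next example, but the grid must then be as fine as the resolution of the sensor.

We use the following restricted spectral gap theorem [4, Corollary C], which generalizes a result of Bourgain and Yehudayoff [3]. Let $\mathrm{SL}_2(\mathbb R)$ act unitarily on $L^2(\mathbb R)$ by $\pi(g)\varphi=(\varphi\circ g^{-1})\,|(g^{-1})'|^{1/2}$.

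> For every bounded interval $J$ and every neighborhood $U$ of the identity, there are a finite set $T\subset\mathrm{SL}_2(\mathbb Q)\cap U$ and a finite-dimensional subspace $V\subset L^2(J)$ with the following property. The average $\Pi$ of $\pi(g)$ and $\pi(g^{-1})$ over $g\in T$ satisfies $\|\Pi\varphi\|_2\le\frac12\|\varphi\|_2$ for all $\varphi\in L^2(J)$ orthogonal to $V$.

Given $T$ and a noise level $\beta$, consider the following game. Player 1 picks $x\in[0,1]$. Nature announces a map $g$, drawn uniformly from the list of members of $T$ and their inverses. According to a hidden fair bit, Player 2 sees either $x+\beta\xi$ or $g(x)+\beta\xi$, where $\xi$ is standard normal. He must guess the bit.

**Theorem 9.** *There are a set $T$ and a constant $c>0$ such that the following holds for every $\beta>0$. The uniform strategy holds Player 2 to success probability $0.51$, while every strategy with at most $c/\beta$ points allows at least $0.73$.*

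*Proof.* Put $\kappa=0.01$ and $J=[-1,2]$. Choose $M$ with $\Pr(|\xi|>M)\le\kappa$, and let $\xi'$ be $\xi$ conditioned on $|\xi|\le M$. Choose a symmetric neighborhood $U$ so small that every $g\in U$ has no pole in $J$ and satisfies two conditions.

1. It moves the uniform distribution on $[0,1]$ by at most $\kappa$.
2. For all $x\in[0,1]$ and $\beta\le1/M$, the laws of $g(x+\beta\xi')$ and $g(x)+\beta\xi'$ differ by at most $\kappa$.

The second condition can be met because $u\mapsto(g(x+\beta u)-g(x))/\beta$ fixes $0$ and has derivative uniformly close to $1$ on $[-M,M]$. Take $T$ and $V$ from the quoted theorem. The first condition gives the claim about the uniform strategy.

Let $e_1,\dots,e_r$ be an orthonormal basis of $V$. Choose $c\le1/M$ so that $\sum_i\int_E|e_i|^2\le\kappa^2$ for every set $E\subseteq J$ of measure at most $2Mc$.

Suppose that $x$ takes $k\le c/\beta$ values. Let $f$ be the density of $x+\beta\xi'$, and let $f_g$ be the density of its image under $g$. The unit vector $\varphi=\sqrt f$ is supported on a subset of $J$ of measure at most $2Mk\beta\le2Mc$. By Cauchy–Schwarz, its projection on $V$ has norm at most $\kappa$. Therefore

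$$\mathbb E_g\int\min(f,f_g)\;\le\;\mathbb E_g\int\sqrt{ff_g}\;=\;\langle\Pi\varphi,\varphi\rangle\;\le\;\tfrac12+\kappa.$$

So the laws with densities $f$ and $f_g$ are at distance at least $1/2-\kappa$ on average. Applying the second condition and restoring $\xi$ in both readings costs at most $3\kappa$. The two readings are thus at distance at least $0.46$ on average, and (1) gives success probability at least $0.73$. ∎

Conversely, rounding $x$ to a grid of spacing $\epsilon\beta$ changes the law of each reading by $O(\epsilon)$. At small constant accuracy, this game therefore needs $\Theta(1/\beta)$ points as $\beta\to0$.

## 7. DIFFERENCES TO ABSTRACTION PRACTICE

Bets in poker are seen exactly. There $S=\{\mathrm{id}\}$, deterministic rounding satisfies (R2), and none of the failures above arises. With indirect observation, the grid and the mapping must be built from the measurement maps. Refining a uniform grid does not help even in the affine game of Theorem 5, since any rational grid reveals whether the irrational shift was applied.

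Our results also bear on how Definition 1 of [12] should be read. In the game of Theorem 1, the reading is strictly increasing in $t$. Each information set thus meets the subtree of each action at most once, and the second condition of that definition holds. Payoffs and nature's probabilities do not depend on the action, yet every discretization has a large loss. The step of [12] that fails here is the deduction that rounding sends each information set into a single information set. That property should be taken as a hypothesis.

Finally, choosing the grid adaptively does not avoid the lower bounds. In a guessing game, a double oracle method [1] gives Player 1 a finitely supported strategy at every iteration, so it cannot converge in the game of Theorem 1. Policies with densities, such as the Gaussian mixtures of [14], are not subject to this obstruction.

## 8. CONCLUSIONS

For two-player zero-sum games whose readings are invertible transformations of single actions, we characterized the sets of transformations that always permit discretization. When stabilizers are amenable, the condition is amenability of the action. Under it, a randomized mapping lifts every equilibrium of a suitable finite game, although exponentially many points may be needed. Without it, every finite strategy can be badly exploitable even when payoffs ignore the action. For semialgebraic readings, no algorithm can tell whether a given game is discretizable.

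Our positive results do not cover general-sum games, continuous moves of nature, or readings that combine several continuous actions. We also leave open whether the value of a game with semialgebraic readings can be approximated by some method other than discretization.
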